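# An exchange identity for cumulative distribution networks and a short proof of their independence properties

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Huang and Frey's conditional independence theorem for cumulative distribution networks (CDNs). The proof rests on one identity among four values of the joint cumulative distribution function, which holds because both sides consist of the same factors. No local function is marginalized, normalized or differentiated. The theorem therefore holds for arbitrary local functions and for distributions without a density. We also include a brief verification of the derivative-sum-product algorithm.

## 1 Introduction

Most graphical models factor a probability density function (PDF). The *cumulative distribution network* of Huang and Frey [6, 7] instead factors the cumulative distribution function (CDF). Their main theorem says that two sets of variables are conditionally independent whenever every path between them passes through an *unobserved* variable. This is the global Markov property of bi-directed graphs [4, 10].

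The argument in [6] marginalizes the local functions to obtain a smaller network, splits that network in two, and differentiates by means of a separate theorem on conditioning. The differentiation can be replaced by standard rules for conditional independence [3, 10], but the marginalization still requires control of the local functions at infinity [6, 13]. Another route writes the variables as maxima of independent random vectors [1, 9]. It requires each local function to be a CDF.

Here we replace the marginalization of the network by an *exchange identity*, which uses nothing about a local function except its list of arguments. Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 treats the derivative-sum-product (DSP) algorithm and is not needed for the main theorem.

### 1.1 Example: A network that is not a product of CDFs

Place four binary variables on a cycle and give them the distribution in Table 1, an instance of a construction of Shearer [11].

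| Set of indices $i$ with $X_i=0$ | Probability of each set |
|---|---|
| $\emptyset$ | 1/49 |
| $\{1\},\{2\},\{3\},\{4\}$ | 10/49 |
| $\{1,3\},\{2,4\}$ | 4/49 |

Table 1: A distribution over four binary variables. All other outcomes have probability zero.

The CDF vanishes when two adjacent coordinates are $0$. Otherwise it equals $(2/7)^n$, where $n$ is the number of zero coordinates. Hence

$$F(\mathbf x)=\phi(x_1,x_2)\,\phi(x_2,x_3)\,\phi(x_3,x_4)\,\phi(x_4,x_1),$$

with $\phi(1,1)=1$, $\phi(0,1)=\phi(1,0)=\sqrt{2/7}$ and $\phi(0,0)=0$. Taken to be zero at negative arguments, $\phi$ meets the convergence and monotonicity conditions (6)–(8) of [6].

This $F$ is not a product of four CDFs $\psi_i$ on the same pairs. If it were, we would have $\psi_i(1,1)=1$, and multiplying the values of $F$ at the four points with a single zero would give

$$\prod_i\psi_i(0,1)\,\psi_i(1,0)=(2/7)^4 .$$

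These factors would all be positive, so the zeros of $F$ would force $\psi_i(0,0)=0$. Then $\psi_i(0,1)+\psi_i(1,0)\le1$, and the product would be at most $(1/4)^4$, a contradiction. The argument by maxima therefore does not cover every CDN.

Independence can still be read off directly. The two sides of

$$F(x_1,1,x_3,1)\,F(1,1,1,1)=F(x_1,1,1,1)\,F(1,1,x_3,1)$$

contain the same eight factors, and this equation says that $X_1\perp\!\!\!\perp X_3$. The general proof works in the same way.

## 2 Cumulative distribution networks (CDNs)

Let $V$ be a finite set indexing real-valued random variables $X_i$. For $J\subseteq V$, write $F(\mathbf x_J)=\Pr\{\mathbf X_J\le\mathbf x_J\}$, with $F(\mathbf x_\emptyset)=1$. Functions of discrete variables are regarded as step functions on the real line.

We write $P(d\mathbf x_J)$ for the law of $\mathbf X_J$ and $P(d\mathbf x_J\mid\mathbf x_L)$ for a regular conditional law, which always exists for real random vectors. When there is a PDF, as is assumed in [6], the reader may omit every $d$.

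**Definition.** *A CDN is a factorization of the joint CDF into finitely many real-valued functions,*

$$F(\mathbf x)=\prod_{c\in\mathcal C}\phi_c(\mathbf x),\tag{1}$$

*where $\phi_c$ depends only on the coordinates in a set $\mathrm N(c)\subseteq V$, called its arguments. The graph of the CDN joins each function to its arguments. The set of functions joined to variable $i$ is denoted by $\mathrm N(i)$.*

We impose no other condition on the $\phi_c$, so every network of [6] is included. We will use the following property, which all CDFs have.

**Convergence** Fix $\mathbf x$. Given a real number $m$, let $\mathbf x^J$ be the point that agrees with $\mathbf x$ on $J$ and has every other coordinate equal to $m$. Then

$$F(\mathbf x^J)\to F(\mathbf x_J)\quad\text{as }m\to\infty,\tag{2}$$

because the events $\{\mathbf X\le\mathbf x^J\}$ increase to $\{\mathbf X_J\le\mathbf x_J\}$.

## 3 Marginal and conditional independence by exchange

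**Theorem (Marginal Independence).** *Let $A,B\subseteq V$ be disjoint. If no function has arguments in both $A$ and $B$, then $\mathbf X_A\perp\!\!\!\perp\mathbf X_B$.*

*Proof.* We have the exchange identity

$$F(\mathbf x^{A\cup B})\,F(\mathbf x^{\emptyset})=F(\mathbf x^{A})\,F(\mathbf x^{B}).\tag{3}$$

Indeed, a function with no argument in $B$ contributes $\phi_c(\mathbf x^A)\phi_c(\mathbf x^\emptyset)$ to each side. Any other function has no argument in $A$ and contributes $\phi_c(\mathbf x^B)\phi_c(\mathbf x^\emptyset)$ to each side. Letting $m\to\infty$ gives $F(\mathbf x_{A\cup B})=F(\mathbf x_A)F(\mathbf x_B)$. □

**Theorem (Conditional Independence).** *Let $S,T,U\subseteq V$ be disjoint. If every path from $S$ to $T$ contains a variable outside $S\cup T\cup U$, then $\mathbf X_S\perp\!\!\!\perp\mathbf X_T\mid\mathbf X_U$.*

*Proof.* Let $A$ consist of $S$ and all variables reachable from $S$ by paths whose variables lie in $S\cup T\cup U$. Let $B$ be the rest of $S\cup T\cup U$. By hypothesis $T\subseteq B$. No function has arguments in both $A$ and $B$, since it would extend such a path into $B$. Thus $\mathbf X_A\perp\!\!\!\perp\mathbf X_B$, and in particular $\mathbf X_{U\cap A}\perp\!\!\!\perp\mathbf X_{U\cap B}$. Using these two facts in turn,

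$$\begin{aligned}
P(d\mathbf x_S,d\mathbf x_T,d\mathbf x_U)
&=P(d\mathbf x_S\mid\mathbf x_{U\cap A})\,P(d\mathbf x_{U\cap A})\cdot P(d\mathbf x_T\mid\mathbf x_{U\cap B})\,P(d\mathbf x_{U\cap B})\\
&=P(d\mathbf x_S\mid\mathbf x_{U\cap A})\,P(d\mathbf x_T\mid\mathbf x_{U\cap B})\,P(d\mathbf x_U).
\end{aligned}$$

So the conditional law of $(\mathbf X_S,\mathbf X_T)$ given $\mathbf X_U$ is a product measure. □

Our hypothesis is the blocking condition that Huang and Frey give immediately after their proof. Their displayed statement asks that $S$ and $T$ share no function and that paths between them avoid $S\cup T\cup U$, necessarily apart from their endpoints. Each such path has an interior variable outside $S\cup T\cup U$, so that statement is covered as well.

## 4 Correctness of the derivative-sum-product algorithm

For completeness, we verify the other main result of [6]. The argument is the usual distributive-law induction [6, 8], and we claim no new idea for it. Reductions of DSP to the sum-product algorithm are given in [1, 12].

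Suppose that the graph is a tree and that each variable is continuous or integer-valued. Let $\partial_j$ be the partial derivative in $x_j$ in the first case and the backward difference in the second. Put $\partial_J=\prod_{j\in J}\partial_j$. We assume that each $\partial_J\phi_c$ exists in every order and is continuous in the continuous variables, so that the order is immaterial.

Set $g^-=g$ when $x_j$ is continuous and $g^-=g-\partial_jg$ when it is discrete. In both cases the product rule is

$$\partial_j[gf]=g^-\,\partial_jf+(\partial_jg)\,f.\tag{4}$$

The DSP messages are

$$\mu_{j\to c}=\prod_{c'\in\mathrm N(j)\setminus c}\mu_{c'\to j},\qquad
\mu_{c\to k}=\Big[\prod_{j\in\mathrm N(c)\setminus k}\big(\mu^-_{j\to c}\,\partial_j+\lambda_{j\to c}\big)\Big]\phi_c,\tag{5}$$

together with $\lambda_{j\to c}=\partial_j\mu_{j\to c}$ and $\lambda_{c\to k}=\partial_k\mu_{c\to k}$. Observed values are substituted after differentiation. For continuous variables, expanding these expressions gives equations (11)–(14) of [6].

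**Theorem (Derivative-Sum-Product).** *For every variable $r$,*

$$\prod_{c\in\mathrm N(r)}\mu_{c\to r}=\partial_{V\setminus r}F.\tag{6}$$

*Proof.* Root the tree at $r$. For a variable $k$, let $G_k$ be the product of the functions below $k$, let $I_k$ be the set of variables strictly below $k$, and put $M_k=\partial_{I_k}G_k$. With $c$ ranging over the children of $k$,

$$G_k=\prod_c\Big[\phi_c\prod_{j\in\mathrm N(c)\setminus k}G_j\Big].$$

In this product the variables of $I_j$ occur only in $G_j$, and $x_j$ occurs only in $\phi_cG_j$. Therefore

$$M_k=\prod_c\partial_{\mathrm N(c)\setminus k}\Big[\phi_c\prod_{j\in\mathrm N(c)\setminus k}M_j\Big].\tag{7}$$

We show by induction that $M_k$ is the product of the messages from the children of $k$. At a leaf both equal $1$. Otherwise, the induction hypothesis gives $M_j=\mu_{j\to c}$ in (7). Applying (4) once for each $j$ turns the factor indexed by $c$ into $\mu_{c\to k}$, as required. The case $k=r$ is (6). □

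Integrating (or summing) the right side of (6) over a box in $\mathbf x_{V\setminus r}$ gives the probability that $X_r\le x_r$ and $\mathbf X_{V\setminus r}$ lies in the box. So (6) equals $F(x_r\mid\mathbf x_{V\setminus r})P(\mathbf x_{V\setminus r})$ almost everywhere. Normalizing it gives the conditional CDF, and applying $\partial_r$ to it gives the joint PDF.

Two details differ from Figure 6 of [6]. First, a leaf variable must send $\lambda=0$. With the printed value $\lambda=1$, a lone function $\phi(x,y)$ would send $\partial_x\phi+\phi$ in place of $\partial_x\phi$. Second, finite differences require $\mu^-$ in place of $\mu$ in (5).

## 5 Discussion and future work

The main theorem has been reduced to the identity (3), one limit of $F$, and the fact that independent vectors remain independent when each is conditioned on part of itself. Compared with [6], the proof needs no marginalized network, no interchange of suprema with products, no normalization of local functions and no conditioning theorem. Compared with the argument by maxima, it needs no auxiliary random variables and covers the network of Section 1.1. The earlier proofs are not long, so the saving is mainly in steps and hypotheses and only modestly in length.

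Several ingredients are borrowed. The split into $A$ and $B$ is in [6]. The final conditioning step is an instance of Dawid's rules [3] and is standard for bi-directed graphs [4, 10]. As we recall it, the journal version [7] also finishes this way, after marginalizing the local functions, and also revises the leaf and discrete messages. We have not compared our text with it line by line. Cross-product identities such as (3) are familiar for densities from work on the Hammersley–Clifford theorem [2, 5]. Our contribution is to apply one to the CDF and send its reference point to infinity, which we have not seen done for CDNs.

This order of operations is what removes the hypotheses on the local functions. For example, multiply one function of $x_j$ by $2+\sin x_j$ and divide another by the same quantity. The two functions need no longer have limits at infinity, but $F$ and the proof of (3) are unchanged.

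Section 1.1 shows that a valid CDN need not be a product of CDFs on the same graph. It would be useful to characterize the graphs on which such a product always exists, since their networks can be sampled by taking maxima.
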